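\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{standing}{Standing Assumption}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\amin}{\underline{a}}
\newcommand{\Vmin}{\underline{V}}

\title{Global Nash equilibrium seeking for unstable agents from sampled costs: a deterministic obstruction and a randomized proportional-integral scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether agents that measure only their costs can overcome their open-loop dynamics while they seek a Nash equilibrium. First, we prove that a deterministic controller with a fixed sampling period cannot guarantee this globally. For two agents $\dot x_i=\alpha x_i+u_i$, $\alpha\neq0$, and any such controller, there are a strongly monotone game with Lipschitz gradients and an initial state for which the error is not $o(e^{\alpha t})$. Then we prove that one random sign per probe removes the obstruction. We consider dynamically decoupled agents with a common clock, constant input matrices, and globally Lipschitz drifts, drift Jacobians and cost gradients. Every decentralized Lipschitz law that uses partial gradients to make an unconstrained Nash equilibrium globally exponentially stable can be run on exact cost samples, taken with a sufficiently small fixed period. Convergence remains global, exact and exponential, almost surely and in mean square. In strongly monotone games, this yields any prescribed rate for unknown, fully actuated nonlinear agents, and for known minimal linear agents that can hold every action at steady state. In both cases the agents may be unstable. For the unstable two-agent example, the largest region of attraction of a deterministic controller has radius of the order of the probing amplitude times the squared sampling frequency, as this frequency grows.
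\end{abstract}

\section{Introduction}
Extremum seeking tunes the input of a dynamical system from measurements of a cost alone. A probing signal, the dither, is added to the input, and the response of the cost serves as a substitute for its gradient.

The classical analysis in \citep{krstic} requires a stable plant and an adaptation law that is slower than the plant. For a single cost, both requirements have been relaxed. The proportional-integral scheme in \citep{guay17} uses the gradient estimate as a feedback signal in order to remove the time-scale separation. High-frequency dithers stabilize unknown unstable plants in the semi-global practical sense \citep{scheinker}, and unstable agents that cooperate over a network are treated in \citep{guay18}. More recent schemes achieve local exact exponential convergence for stable plants \citep{yilmaz}, or global practical convergence for static maps \citep{abdelgalil}. We refer to \citep{oliveira} for a survey.

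In a Nash equilibrium problem, each agent has its own cost, which also depends on the actions of the others. This dependence is called the externality. It need not be convex, and its gradient need not vanish at the equilibrium. Hence, a small or constant cost does not tell an agent that it is close to the equilibrium.

Nash equilibrium seeking laws for agents that are not asymptotically stable usually rely on gradients and state measurements, see e.g.\ \citep{romano}. The laws based on cost measurements in \citep{frihauf,liu,poveda,kg21} concern static games or stable agents, and they reach a neighborhood of the equilibrium. Our starting point is \citep{kg19}, where Krila\v{s}evi\'c and Grammatico adapt the scheme of \citep{guay17} to games with agents $\dot x_i=-x_i+B_iu_i$. They keep only its integral part, report that the proportional part can destabilize the loop, and leave general linear and nonlinear agents open. This raises a basic question. Can cost feedback in a game do what proportional action is meant to do, namely stabilize unstable agents and accelerate slow ones?

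\paragraph{Contribution.} For global guarantees at a fixed sampling period, we show that the answer depends on whether the controller may randomize.
\begin{itemize}
\item For two scalar agents with the same nonzero pole, no deterministic sampled controller, even a centralized one, improves on the open-loop exponent for all games and initial states. A similar limit holds for continuous measurements and smooth dithers (Theorem~\ref{th:det}).
\item Under global Lipschitz assumptions, we turn any decentralized, globally exponentially stabilizing partial-gradient law into a randomized law that uses only cost samples. It needs a common clock and fast enough sampling, but no model and no communication. The loss of rate is arbitrarily small, and measurement errors with a known bound cause a bounded mean-square error (Theorem~\ref{th:main}).
\item In strongly monotone games and with exact samples, we obtain global exact convergence at any prescribed rate for two classes of agents: unknown, fully actuated nonlinear agents (Corollary~\ref{co:pi}), and known minimal linear agents that can hold every action, including nonminimum-phase ones (Theorem~\ref{th:lin}).
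\item For the unstable two-agent example with fast sampling, we determine the best deterministic region of attraction up to a constant factor. We also show that a single scalar agent needs no randomization (Section~\ref{se:ex}).
\end{itemize}
To our knowledge, these are the first global results, positive or negative, for noncooperative unstable agents that measure only their costs.

Several ingredients have precedents. Random test signals are a known remedy against arbitrary bounded noise \citep{granichin}. Our amplitude update resembles the zooming quantizer of \citep{brockett}, and our predictor is a simple version of the adaptive filters in \citep{harchaoui}. The proof of Theorem~\ref{th:lin} uses a generalized hold \citep{kabamba}, and that of Theorem~\ref{th:det} is a resisting-oracle argument in the spirit of \citep{nemirovski}. A gap between deterministic and stochastic learning in games also appears in \citep{hart03,hart06}. There it is caused by uncoupledness, while ours persists for centralized controllers that know the equilibrium. Stochastic dithers were used for Nash equilibrium seeking in \citep{liu}, as an alternative to sinusoids.

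\paragraph{Notation.} The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the Euclidean (or induced), sum and maximum norms. A vector without agent index stacks the vectors of all agents, and a matrix without agent index is the corresponding block diagonal matrix. The vector $z_{-i}$ collects all $z_j$ with $j\ne i$. We write $Df$ for the Jacobian of $f$, and $\mathbf 1=(1,1)^\top$.

\section{Problem setup}
Let $\mathcal I=\{1,\dots,N\}$ index a set of agents with dynamics
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x_i&=f_i(x_i)+B_iu_i,\qquad z_i=C_ix_i,\\
y_i&=h_i(z_i,z_{-i}).
\end{align}
\end{subequations}
Here $x_i\in\R^{n_i}$ is the state, $u_i\in\R^{m_i}$ the input, $z_i\in\R^{r_i}$ the action and $y_i\in\R$ the cost. We set $n=\sum_in_i$ and $m=\sum_im_i$. No stability property of $f_i$ is assumed.

\begin{standing}[Regularity]
There is $L\geq1$ such that, for all $i\in\mathcal I$, the maps $f_i$, $Df_i$ and $\nabla h_i$ are globally $L$-Lipschitz, and $\|B_i\|,\|C_i\|\le L$.
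\end{standing}

\begin{definition}[Nash equilibrium]
A collective action $z^*$ is a Nash equilibrium if $h_i(z_i^*,z_{-i}^*)\le h_i(z_i,z_{-i}^*)$ for all $i\in\mathcal I$ and all $z_i\in\R^{r_i}$.
\end{definition}

The pseudo-gradient $F(z)$ of the game stacks the partial gradients $\nabla_{z_i}h_i(z)$.

\begin{standing}[Strong monotonicity]
There is $\mu>0$ such that $(F(z)-F(z'))^\top(z-z')\ge\mu\|z-z'\|^2$ for all $z,z'$.
\end{standing}

Each cost is then strongly convex in the action of its owner, and the unique zero $z^*$ of $F$ is the unique Nash equilibrium. Because of the externalities, $\nabla h_i(z^*)$ is in general nonzero. Throughout, we take $L$ large enough that also $\|\nabla h_i(z^*)\|\le L$ for all $i$.

The goal is to steer $z(t)$ to $z^*$ at a prescribed exponential rate. One controller must do so for all initial states and all costs with the given constants $\mu$ and $L$.

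\section{Proportional-integral Nash equilibrium seeking control}
We first treat agents that measure their partial gradients. We then turn to agents that measure only their costs, with deterministic and with randomized controllers.

\subsection{Full-information case}
As in \citep{guay17,kg19}, the feedback signal is the coefficient of $u_i$ in $\dot y_i$, that is,
\[
\theta_i(x)=(C_iB_i)^\top\nabla_{z_i}h_i(Cx).
\]
A \emph{full-information law} is a decentralized controller
\begin{equation}\label{eq:law}
u_i=\kappa_i(q_i,\theta_i),\qquad \dot q_i=\varphi_i(q_i,\theta_i),
\end{equation}
where $\kappa_i$ and $\varphi_i$ are globally $L_{\rm c}$-Lipschitz. The controller state $q_i$ may be absent. We write $w=(x,q)$.

\begin{assumption}[Full-information stability]\label{as:ges}
The closed loop \eqref{eq:sys}, \eqref{eq:law} has an equilibrium $w^*=(x^*,q^*)$ with $Cx^*=z^*$. For some $M\ge1$ and $\lambda_0>0$, all its solutions satisfy
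\[
\|w(t)-w^*\|\le Me^{-\lambda_0t}\|w(0)-w^*\|.
\]
\end{assumption}

For fully actuated agents, a standard high-gain argument shows that the proportional-integral law
\begin{equation}\label{eq:pi}
u_i=q_i-k_{\rm p}\theta_i,\qquad \dot q_i=-2\lambda_0k_{\rm p}\theta_i
\end{equation}
achieves any rate.

\begin{theorem}[Full information]\label{th:full}
Let $C_i=I$ and let $B_i$ be invertible with $\|B_i^{-1}\|\le L$, for all $i$. For every $\lambda_0>0$ there exist $k_{\rm p}$ and $M$, depending only on $L,\mu,\lambda_0$, such that the law \eqref{eq:pi} satisfies Assumption~\ref{as:ges}.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:full}.\end{proof}

Thus, for these agents, any difficulty with proportional action must come from the estimation of $\theta_i$.

\subsection{Limited information case: deterministic controllers}
Consider two scalar agents
\begin{equation}\label{eq:two}
\dot x_i=\alpha x_i+u_i,\qquad y_1=\tfrac12x_1^2+g_1(x_2),\qquad y_2=\tfrac12x_2^2+g_2(x_1),
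\end{equation}
with $\alpha\neq0$. Let $\mathcal G$ be the class of these games in which $g_i'$ is $2$-Lipschitz and $g_i(0)=g_i'(0)=0$. All of them have $F(x)=x$ and the equilibrium $x^*=0$. Only the externalities and the initial state are unknown.

A \emph{deterministic controller} is any causal rule that maps the costs of both agents to locally integrable inputs. It may be centralized, time-varying and infinite-dimensional. It has \emph{sampling period} $T$ if it reads the costs only at the times $0,T,2T,\dots$. Its \emph{nominal run} $x^0$ is the closed-loop trajectory for $g_1=g_2=0$ and $x(0)=0$. This is the motion that the controller generates when it starts at the equilibrium, so it describes the size of the probing.

\begin{theorem}[Undetected open-loop motion]\label{th:det}
Consider a deterministic controller for \eqref{eq:two}, and let $\Delta>0$ and $0<t_1\le\infty$. Suppose that one of the following holds on $[0,t_1)$:
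\begin{itemize}
\item[(S)] the controller has sampling period $T$, and
\[
400\,\|x^0(t)\|_\infty\le(1-e^{-|\alpha|T})^2\,\Delta e^{\alpha t};
\]
\item[(C)] $\dot x^0$ is locally Lipschitz and, almost everywhere,
\[
400\max\{\|x^0(t)\|_\infty,\ |\alpha|^{-1}\|\dot x^0(t)\|_\infty,\ \alpha^{-2}\|\ddot x^0(t)\|_\infty\}\le\Delta e^{\alpha t}.
\]
\end{itemize}
Then there is a game in $\mathcal G$ for which $x(t)=x^0(t)+\Delta e^{\alpha t}\mathbf 1$ is a closed-loop trajectory on $[0,t_1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:det}.\end{proof}

\begin{corollary}\label{co:det}
For every $\alpha\ne0$, every $T>0$ and every deterministic controller for \eqref{eq:two} with sampling period $T$, there are a game in $\mathcal G$ and an initial state such that $\limsup_{t\to\infty}e^{-\alpha t}\|x(t)\|>0$.
\end{corollary}
\begin{proof}
If the nominal run has this property, we are done. Otherwise $e^{-\alpha t}x^0(t)$ tends to zero and is bounded. Hence (S) holds with $t_1=\infty$ for large $\Delta$.
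\end{proof}

For $\alpha>0$, no such controller keeps all trajectories bounded. For $\alpha=-1$, the case of \citep{kg19}, none guarantees a decay faster than $e^{-t}$.

Condition (C) allows continuous measurements. It covers every scheme whose state, input and input derivative are bounded in the nominal run, as is typical with sinusoidal dithers of fixed frequency. For $\alpha>0$, such a scheme has a diverging trajectory. For $\alpha<0$, it has trajectories that start arbitrarily far away and follow the open-loop decay until they reach a fixed ball.

The game in Theorem~\ref{th:det} depends on the controller and on $\Delta$. The theorem does not exclude semi-global designs, in which the amplitude or the frequency grows with the set of initial states. Nor does it analyze the particular instability reported in \citep{kg19}.

\subsection{Limited information case: a randomized controller}\label{se:rand}
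In the proof of Theorem~\ref{th:det}, the externality cancels the response to each probe, because the probes are known in advance. It cannot cancel a large response for both signs of a probe. We use this fact to detect that the probing amplitude is too small.

The agents share a clock, and agent $i$ reads only its own cost, with period $T$. Each sample may have an error of magnitude at most $\amin^2$, where $\amin\ge0$ is known. The errors may depend on the past in any way, but not on future random draws. The value $\amin=0$ means exact samples.

Fix a full-information law \eqref{eq:law}, an integer $d>n$, a rate $\lambda>0$, a threshold $K>0$, and an initial amplitude $a_0>0$ with $a_0\ge\amin$. We number the scalar input channels $j=1,\dots,m$ and write $\theta^j$ for the corresponding entry of $\theta$. The owner of channel $j$ stores an estimate $\hat\theta^j$, initially $0$, and an amplitude $a^j$, initially $a_0$.

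Time is divided into \emph{frames} of length $H=m(2d+1)T$. A frame consists of one \emph{slot} of $2d+1$ sampling intervals for each channel. During a frame, the variables $q_i$, $\hat\theta_i$ and $a^j$ are frozen, and each agent applies the constant input $\bar u_i=\kappa_i(q_i,\hat\theta_i)$, plus the pulses described next.

Let the slot of channel $j$ start at time $t_0$, and let $\tilde y_l$ be the cost sample of its owner at time $t_0+lT$. The owner proceeds in three steps.

\emph{Predict.} From $\tilde y_0,\dots,\tilde y_{2d-1}$, it computes the least-norm solution $\phi=(\phi_0,\dots,\phi_d)$ of the linear program
\begin{equation}\label{eq:lp}
\min_{\phi}\ \max_{0\le l<d}\Big|\sum_{k=0}^d\phi_k\tilde y_{l+k}\Big|\qquad\text{subject to}\quad\phi_d=1,\quad\|\phi\|_1\le3^d .
\end{equation}

\emph{Probe.} It draws a uniform sign $s\in\{-1,1\}$, independently of the past. It adds $sa^j/T$ to channel $j$ during the second last interval of the slot, and $-sa^j/T$ during the last one. It forms the prediction error
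\[
\rho=\sum_{k=0}^d\phi_k\tilde y_{d+k}.
\]

\emph{Test.} The probe is \emph{accepted} if $|\rho-sa^j\hat\theta^j|\le K(a^j)^2$, and \emph{rejected} otherwise.

At the end of the frame, the agents set $q_i^+=q_i+H\varphi_i(q_i,\hat\theta_i)$ and
\begin{equation}\label{eq:upd}
(\hat\theta^{j},a^{j})^+=
\begin{cases}
\big(s\rho/a^j,\ \max\{e^{-\lambda H}a^j,\amin\}\big)&\text{if accepted,}\\
\big(\hat\theta^j,\ 2a^j\big)&\text{if rejected.}
\end{cases}
\end{equation}

The filter \eqref{eq:lp} removes the first-order effect of the motion of all agents on the cost, without a model. What remains is of second order, but it may still hide a small probe. In that case, the test fails with probability at least $1/2$ and the amplitude doubles.

We can now state the main result. Let $u_i^*=\kappa_i(q_i^*,0)$.

\begin{theorem}[Global convergence from cost samples]\label{th:main}
Let the Standing Assumptions and Assumption~\ref{as:ges} hold, and let $0<\lambda<\lambda_0$. There exist $K,T^*,c>0$, depending only on $L,L_{\rm c},M,\lambda_0,\lambda,m,d$, such that the following holds for the above controller. Let $T\le T^*$, let $w(0)$ be arbitrary, and set $R=\|w(0)-w^*\|$.
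\begin{itemize}
\item[(i)] For all $t\ge0$,
\[
\big(\E\|w(t)-w^*\|^2\big)^{1/2}\le c\,(R+a_0)\Big(1+\frac R{a_0}\Big)^{cT}e^{-\lambda t}+c\,\amin .
\]
\item[(ii)] If $\amin=0$, then $\sup_{t\geq0}e^{\lambda t}\big(\|w(t)-w^*\|+\|u(t)-u^*\|\big)<\infty$ almost surely.
\item[(iii)] If $\amin=0$ and $R\le a_0/(cT^2)$, then $\|w(t)-w^*\|\le c(R+a_0)e^{-\lambda t}$ for all $t\geq0$ and for every sequence of signs.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

The sampling period depends neither on the initial state nor on the desired accuracy, and $a_0$ can be arbitrarily small. The pulses have height $a^j/T$, and no input saturation is imposed. Theorems~\ref{th:full} and~\ref{th:main}, with $\lambda_0=2\lambda$, give a proportional-integral extremum seeking controller for games.

\begin{corollary}[Unknown nonlinear agents]\label{co:pi}
Let $C_i=I$ and let $B_i$ be invertible with $\|B_i^{-1}\|\le L$, for all $i$. For every $\lambda>0$, the parameters of the controller \eqref{eq:pi}, \eqref{eq:lp}, \eqref{eq:upd} can be chosen from $L,\mu,n,\lambda$ alone so that, with exact samples and from every initial state, $\|x(t)-z^*\|=O(e^{-\lambda t})$ almost surely and in root mean square.
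\end{corollary}

For linear agents with known matrices, we need neither full actuation, nor relative degree one, nor stable zeros.

\begin{theorem}[General linear agents]\label{th:lin}
For all $i$, let $f_i(x_i)=A_ix_i$, with $(A_i,B_i)$ controllable and $(C_i,A_i)$ observable. Suppose that every action can be held at steady state, that is, $A_i\Pi_i+B_i\Gamma_i=0$ and $C_i\Pi_i=I$ for some $\Pi_i,\Gamma_i$. Then, for every $\lambda>0$ and every sufficiently small $T$, there is a randomized controller with the following properties.
\begin{itemize}
\item[(i)] Its design, including the bound on $T$, uses only $\mu$, $L$, $\lambda$ and the matrices of the agents. Agent $i$ reads only the exact samples $y_i(kT)$, $k=0,1,\dots$.
\item[(ii)] For all costs that satisfy the Standing Assumptions and all initial states, $(x(t),u(t))$ converges almost surely, with error $O(e^{-\lambda t})$, to a steady state whose action is $z^*$.
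\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lin}.\end{proof}

\section{Example}\label{se:ex}
We return to the agents \eqref{eq:two}, with a fixed $\alpha>0$, and compare the two kinds of controllers at equal amplitude and frequency. Let $R_{\det}(a,T)$ be the supremum of the radii $R$ for which some deterministic controller with sampling period $T$ has two properties:
\begin{itemize}
\item its nominal run satisfies $\|x^0(t)\|\le a$ for all $t$;
\item for every game in $\mathcal G$, all trajectories with $\|x(0)\|\le R$ are bounded.
\end{itemize}

The law $u_i=-(\alpha+2)\theta_i$ satisfies Assumption~\ref{as:ges} with $M=1$ and $\lambda_0=2$, for every game in $\mathcal G$. We apply the controller of Section~\ref{se:rand} to it, with $\lambda=1$, $\amin=0$, $a_0=a/c$, and all signs equal to $+1$. Theorem~\ref{th:main}(iii) and Theorem~\ref{th:det} give, for $a>0$ and $T\le T^*$,
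\[
\frac{a}{c^2T^2}\ \le\ R_{\det}(a,T)\ \le\ \frac{400\sqrt2\,a}{(1-e^{-\alpha T})^2}.
\]
Hence $R_{\det}(a,T)$ is of exact order $a/T^2$ as $T\to0$.

Now let the same controller draw its signs at random. Its nominal run still stays within distance $a$ of the equilibrium, by part (iii). By part (ii), it converges almost surely from every initial state in the plane.

This gap is caused by the second agent. For a single scalar agent, one additional test replaces the random sign.

\begin{proposition}[One agent]\label{pr:one}
In Theorem~\ref{th:main}, let $N=n=m=1$, $C_1=1$ and $\amin=0$. Modify the controller so that it also rejects a probe when $\max\{|\tilde y_1-\tilde y_0|,|\tilde y_2-\tilde y_1|\}$ exceeds the square of the current amplitude. Then, with $T^*$ depending also on $\mu$,
\[
\|w(t)-w^*\|\le c\,(R+a_0)(1+R/a_0)^{cT}e^{-\lambda t}
\]
for every initial state and every sequence of signs.
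\end{proposition}
\begin{proof}See Appendix~\ref{ap:one}.\end{proof}

\section{Conclusion}
At a fixed sampling period, deterministic cost feedback cannot in general stabilize or accelerate the agents of a game globally, because externalities can hide their open-loop motion. Under global Lipschitz assumptions, and with a common clock and fast enough sampling, random probing signs recover the global convergence of gradient feedback at almost the same rate. The admissible sampling period given by our proof decreases exponentially with the state dimension, and we have not optimized it. Asynchronous agents, coupled dynamics and constraints remain open.

\appendix

\section{Proof of Theorem~\ref{th:full}}\label{ap:full}
The following lemma is also used in Appendix~\ref{ap:lin}. Let $\tilde z=z-z^*$.

\begin{lemma}\label{le:hg}
Consider the system
\[
\dot{\tilde z}=\Psi_1-k_{\rm p}QF(z),\qquad\dot\eta=A_0\eta+\Psi_2,
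\]
where $Q\succ0$, $\|\Psi_1\|\le b(\|\tilde z\|+\|\eta\|)$, $\|\Psi_2\|\le b\|\tilde z\|$, and $A_0+\lambda_0I$ is Hurwitz. If $k_{\rm p}$ is large enough, the origin is globally exponentially stable with rate $\lambda_0$.
\end{lemma}
\begin{proof}
Let $P\succ0$ solve $PA_0+A_0^\top P+2\lambda_0P=-2I$, and set $S=\frac12\tilde z^\top Q^{-1}\tilde z+\frac12\eta^\top P\eta$. Since $\tilde z^\top F(z)\ge\mu\|\tilde z\|^2$, we have
\[
\dot S+2\lambda_0S\le-(k_{\rm p}\mu-b')\|\tilde z\|^2+b'\|\tilde z\|\|\eta\|-\|\eta\|^2,
\]
where $b'$ depends only on $b$, $\lambda_0$, $\|P\|$ and $\|Q^{-1}\|$. The right-hand side is nonpositive if $k_{\rm p}\mu\ge b'+b'^2/4$.
\end{proof}

Now let $z=x$, $\beta=2\lambda_0$, $Q=BB^\top$ and $\eta=Bq+f(z^*)-\beta\tilde z$. The closed loop \eqref{eq:sys}, \eqref{eq:pi} reads
\begin{align*}
\dot{\tilde z}&=f(z)-f(z^*)+\beta\tilde z+\eta-k_{\rm p}QF(z),\\
\dot\eta&=-\beta\eta-\beta\big(f(z)-f(z^*)+\beta\tilde z\big).
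\end{align*}
Lemma~\ref{le:hg} applies with $A_0=-\beta I$. The equilibrium is $w^*=(z^*,-B^{-1}f(z^*))$. The map from $w-w^*$ to $(\tilde z,\eta)$ is linear and invertible. Its norm, the norm of its inverse, $\|Q\|$, and all constants in the lemma are bounded in terms of $L,\mu,\lambda_0$. \qed

\section{Proof of Theorem~\ref{th:det}}\label{ap:det}
Let $E(t)=\Delta e^{\alpha t}$. The function $x=x^0+E\mathbf 1$ solves the state equation with the input of the nominal run. It suffices to find a game in which $x$ produces the same measurements as the nominal run, since the controller then applies that same input.

We take $g_i(s)=-\frac12s^2+\psi_i(s)$, and we let $j$ denote the agent other than $i$. The cost of agent $i$ along $x$ equals its nominal value $\frac12(x_i^0)^2$ at time $t$ if and only if
\begin{equation}\label{eq:interp}
\psi_i(x_j(t))=p_i(t),\qquad p_i:=\tfrac12(x_j^0)^2+E\,(x_j^0-x_i^0).
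\end{equation}
The game belongs to $\mathcal G$ if $\psi_i'$ is $1$-Lipschitz and $\psi_i(0)=\psi_i'(0)=0$.

\paragraph{Case (S).} We need \eqref{eq:interp} only at the times $kT<t_1$. Let $b=(1-e^{-|\alpha|T})/4$ and $E_k=E(kT)$. By assumption, $\|x^0(kT)\|_\infty\le b^2E_k/25$, so $|p_i(kT)|\le3b^2E_k^2/25$. Define
\[
\psi_i(s)=\sum_{kT<t_1}p_i(kT)\,\beta\Big(\frac{s-x_j(kT)}{bE_k}\Big),\qquad\beta(s)=\big(\max\{0,1-s^2\}\big)^2 .
\]
The $k$th term is supported in $[(1-2b)E_k,(1+2b)E_k]\subset(0,\infty)$. These intervals are disjoint, because consecutive values of $E_k$ differ by the factor $1-4b$, and $(1-4b)(1+2b)<1-2b$. Hence \eqref{eq:interp} holds at the sampling times.

Since $|\beta''|\le8$, the second derivative of each term is at most $24/25$ in magnitude. Therefore $\psi_i$ is differentiable with a $1$-Lipschitz derivative and $\psi_i(0)=\psi_i'(0)=0$. This remains true when the supports accumulate at $0$, since $|\psi_i'(s)|\le s$ and $|\psi_i(s)|\le s^2$ on each of them.

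\paragraph{Case (C).} We rescale time so that $|\alpha|=1$, and we let $\varepsilon=1/400$. Then $x_j$, $|\dot x_j|$ and $|\ddot x_j|$ lie between $(1-\varepsilon)E$ and $(1+\varepsilon)E$. Moreover,
\[
|p_i|\le3\varepsilon E^2,\qquad|\dot p_i|\le5\varepsilon E^2,\qquad|\ddot p_i|\le9\varepsilon E^2 .
\]
In particular, $x_j$ is strictly monotone, so \eqref{eq:interp} defines $\psi_i$ on an interval $J\subset(0,\infty)$. From $\psi_i'=\dot p_i/\dot x_j$ and $\psi_i''=\ddot p_i/\dot x_j^2-\dot p_i\ddot x_j/\dot x_j^3$, we obtain on $J$
\[
|\psi_i(s)|\le4\varepsilon s^2,\qquad|\psi_i'(s)|\le6\varepsilon s,\qquad|\psi_i''(s)|\le15\varepsilon\quad\text{a.e.}
\]
We extend $\psi_i$ by its tangent to the right of $J$ if $J$ is bounded, and by zero to $s\le0$. If $s_0=\inf J$ is positive, we use on $[0,s_0]$ the cubic that matches value and slope at both ends. Its second derivative is at most $6|\psi_i(s_0)|/s_0^2+4|\psi_i'(s_0)|/s_0\le48\varepsilon<1$ in magnitude. \qed

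\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
We first bound the motion and the measurements over one frame. We then combine these bounds in a stochastic Lyapunov function that penalizes small amplitudes.

We write $h_i(x)$ for $h_i(Cx)$. Its gradient is Lipschitz, $\|\nabla h_i(x^*)\|\le L^2$, and $\nabla_{x_i}h_i(x^*)=0$. In particular, $\theta(x^*)=0$. We assume $H\le1$, $LT\le1/3$ and $e^{-\lambda H}\ge1/2$. The constants in $O(\cdot)$ depend only on the data listed in the theorem. They do not depend on $T$, $K$, or the number $\delta\in(0,1)$ introduced below.

Let $\Phi_t$ be the flow of the full-information loop, let $\lambda_1=(\lambda+\lambda_0)/2$, and define
\[
U(w)=\sup_{t\ge0}e^{\lambda_1t}\|\Phi_t(w)-w^*\| .
\]
Then $\|w-w^*\|\le U(w)\le M\|w-w^*\|$ and $U(\Phi_t(w))\le e^{-\lambda_1t}U(w)$. The supremum can be restricted to $t\le\ln M/(\lambda_0-\lambda_1)$. Hence $U$ is globally Lipschitz, with constant $O(1)$.

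Fix a frame. Symbols without a time argument refer to its beginning, and the superscript $+$ refers to the beginning of the next frame. Define
\[
V=\max\Big\{U(w),\ \frac{\|\hat\theta-\theta(x)\|_\infty}{\delta},\ \frac{\max_ja^j}{\delta^2}\Big\},\qquad\Vmin=\frac{\amin}{\delta^2}.
\]
Note that $V>0$ and $V\ge\Vmin$.

\subsection*{Motion during a frame}
We have $\|\hat\theta\|=O(V)$, and the closed-loop vector field vanishes at $w^*$. Hence $f(x)+B\bar u=O(V)$.

Let $P(t)\in\R^m$ be the integral of the pulses since the beginning of the frame. It satisfies $\|P(t)\|\le\delta^2V$, and it vanishes outside the last two intervals of each slot. The function $x(t)-BP(t)$ has derivative $f(x(t))+B\bar u$. By Gronwall's inequality, throughout the frame,
\begin{equation}\label{eq:motion}
x(t)=x+BP(t)+O(TV),\qquad f(x(t))+B\bar u=O(V).
\end{equation}
In particular, $x(t)-x=O((\delta+T)V)$. Also, replacing $\hat\theta$ with $\theta(x)$ changes $\bar u$ and $\varphi$ by $O(\delta V)$. Thus $w^+$ differs by $O(T(\delta+T)V)$ from an Euler step of length $H$ of the full-information loop. This step differs from $\Phi_H(w)$ by $O(T^2V)$. Consequently, for some $c_0=O(1)$ with $c_0\ge1$,
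\begin{align}
U(w^+)&\le\big(e^{-\lambda_1H}+c_0T(\delta+T)\big)V,\label{eq:U}\\
\|\theta(x^+)-\theta(x)\|_\infty&\le c_0TV.\label{eq:drift}
\end{align}

\subsection*{Measurement in a slot}
Consider the slot of a channel $j$ owned by agent $i$, and write $a=a^j$.

\begin{lemma}\label{le:meas}
After enlarging $c_0=O(1)$, we have
\begin{equation}\label{eq:meas}
\rho=sa\,\theta^j(x)+\nu+\omega,\qquad|\nu|\le c_0T^2V^2,\qquad|\omega|\le c_0a(a+TV),
\end{equation}
where $\nu$ is determined before $s$ is drawn.
\end{lemma}
\begin{proof}
Let $x_0=x(t_0)$, $v_0=f(x_0)+B\bar u$ and $J=Df(x_0)$. On $[0,2dT]$, consider the motion without pulses and its linearization:
\[
\dot{\bar x}=f(\bar x)+B\bar u,\quad\bar x(0)=x_0,\qquad\qquad\dot\xi=v_0+J\xi,\quad\xi(0)=0 .
\]
We have $\bar x-x_0=O(T\|v_0\|)$. Since both $f$ and $Df$ are Lipschitz,
\[
\|f(\bar x)-f(x_0)-J(\bar x-x_0)\|=O\big(\min\{\|\bar x-x_0\|,\|\bar x-x_0\|^2\}\big).
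\]
Gronwall's inequality gives $\bar x-x_0-\xi=O(T^2\|v_0\|\min\{1,T\|v_0\|\})$. Set $\beta_l=h_i(x_0)+\nabla h_i(x_0)^\top\xi(lT)$. For $0\le l\le2d$, we get $h_i(\bar x(lT))=\beta_l+O(\sigma)$, where
\begin{equation}\label{eq:sigma}
\sigma=T^2\|v_0\|^2+\|\nabla h_i(x_0)\|\,T^2\|v_0\|\min\{1,T\|v_0\|\}.
\end{equation}
Since $\|v_0\|=O(V)$ and $\|\nabla h_i(x_0)\|=O(1+V)$, we have $\sigma=O(T^2V^2)$.

For a polynomial $\chi$ of degree $d$ with coefficients $\chi_k$, and a sequence $b$, write $(\chi b)_l=\sum_{k=0}^d\chi_kb_{l+k}$. The vector $\xi((l+1)T)-e^{JT}\xi(lT)$ does not depend on $l$. By the Cayley--Hamilton theorem, $\chi\beta=0$ for the monic polynomial
\[
\chi(\zeta)=\zeta^{d-n-1}(\zeta-1)\det(\zeta I-e^{JT}).
\]
Its roots have modulus at most $2$. Hence $\|\chi\|_1\le3^d$, and $\chi$ is feasible in \eqref{eq:lp}.

Let $b_l=\tilde y_l$ for $l<2d$, and $b_{2d}=h_i(\bar x(2dT))$. This sequence is determined before $s$ is drawn. It satisfies $|b_l-\beta_l|\le\sigma'$ for some $\sigma'=O(\sigma+\amin^2)$. Therefore $|(\chi b)_l|\le3^d\sigma'$ for $0\le l\le d$. By optimality of $\phi$, also $|(\phi b)_l|\le3^d\sigma'$ for $0\le l<d$. The identity
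\[
\sum_{l=0}^d\chi_l(\phi b)_l=\sum_{k=0}^d\phi_k(\chi b)_k
\]
and $\chi_d=1$ now yield
\begin{equation}\label{eq:pred}
|(\phi b)_d|\le2\cdot9^d\sigma'=O(\sigma+\amin^2).
\end{equation}
Let $\nu$ be $(\phi b)_d$ clipped to $[-c_0T^2V^2,c_0T^2V^2]$. For $c_0$ large enough, $(\phi b)_d-\nu=O(\amin^2)=O(a^2)$.

It remains to add the effect of the pulse. The difference $x(t_0+2dT)-\bar x(2dT)$ is nonzero only in the state of agent $i$. There it equals $sa\,b^j+O(aT)$, where $b^j$ is the column of $B_i$ that belongs to channel $j$. Since $\nabla_{x_i}h_i(x^*)=0$, we have $\nabla_{x_i}h_i(\bar x(2dT))=O(V)$. Also $\bar x(2dT)-x=O(TV)$, by \eqref{eq:motion}. Hence
\begin{equation}\label{eq:pulse}
h_i(x(t_0+2dT))-b_{2d}=sa\,\theta^j(x)+O(aTV+a^2).
\end{equation}
Finally, $\rho=(\phi b)_d+\tilde y_{2d}-b_{2d}$, and the error in the sample $\tilde y_{2d}$ is at most $a^2$. This proves \eqref{eq:meas}.
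\end{proof}

\subsection*{Effect of the test}
We choose $\delta\le1/(8c_0)$ with $2c_0\delta\le(\lambda_1-\lambda)e^{-\lambda_1}$, and we set $K=4/\delta+21c_0$. From now on, $T\le\delta^2$ is small enough in terms of these constants. By \eqref{eq:U}, in every frame,
\begin{equation}\label{eq:Udec}
U(w^+)\le e^{-\lambda H}V .
\end{equation}

We call a slot \emph{masked} if $|\nu|>\delta aV/4$. This property is determined before the sign is drawn. By \eqref{eq:meas}, a masked slot has
\begin{equation}\label{eq:masked}
a<4c_0T^2V/\delta .
\end{equation}
We establish four facts.

(a) \emph{If the slot is not masked and the probe is accepted, then $|\hat\theta^{j+}-\theta^j(x^+)|\le\delta V/2$.} By \eqref{eq:drift} and \eqref{eq:meas}, the error is at most $(\delta/4+c_0\delta^2+2c_0T)V$.

(b) \emph{In every case, $|\hat\theta^{j+}-\theta^j(x^+)|\le(\delta+2c_0T)V$.} A rejected probe leaves $\hat\theta^j$ unchanged. An accepted probe in a masked slot changes it by at most $Ka$, and $Ka\le TV$ by \eqref{eq:masked}. In both cases the claim follows from \eqref{eq:drift}. The remaining case is (a).

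(c) \emph{If the probe is rejected, then $a\le\delta^2V/4$.} Suppose instead that $V<4a/\delta^2$. Then \eqref{eq:meas} and $T\le\delta^2$ give
\[
|\rho-sa\hat\theta^j|\le a\delta V+c_0T^2V^2+c_0a(a+TV)\le(4/\delta+21c_0)a^2=Ka^2,
\]
so the probe is accepted.

(d) \emph{In a masked slot, the probe is rejected with conditional probability at least $1/2$.} At least one of the two signs satisfies $s\nu(\theta^j(x)-\hat\theta^j)\ge0$. For this sign,
\[
|\rho-sa\hat\theta^j|\ge|\nu|-|\omega|>a\big(\delta V/4-c_0a-c_0TV\big)\ge Ka^2,
\]
where the last inequality holds by \eqref{eq:masked} for small $T$.

We call a frame \emph{clean} if it has no masked slot and no rejection. Let $D=2c_0/\delta+\lambda m(2d+1)$. By \eqref{eq:upd}, \eqref{eq:Udec} and (a)--(c),
\begin{equation}\label{eq:V}
V^+\le
\begin{cases}
\max\{e^{-\lambda H}V,\Vmin\}&\text{in a clean frame,}\\
(1+2c_0T/\delta)V\le e^{DT-\lambda H}V&\text{in every frame.}
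\end{cases}
\end{equation}

\subsection*{The full Lyapunov function}
Let $\gamma=6DT/\ln2$, with $T$ so small that $m\gamma\le1$ and $DT\le1/10$. Define
\[
W=V\prod_{j=1}^m\Big(\frac{\delta^2V}{a^j}\Big)^{\gamma}\ \ge\ V .
\]
Let $\mathcal A$ be the event that the frame has a masked slot but no rejection, and let $\mathcal B$ be the event that it has a rejection. Set $\Xi=1$ for a clean frame, $\Xi=e^{2DT}$ on $\mathcal A$, and $\Xi=e^{-4DT}$ on $\mathcal B$. We claim that
\begin{equation}\label{eq:W}
W^+\le\max\{\Xi e^{-\lambda H}W,\ \Vmin\}.
\end{equation}
If $V^+\le\Vmin$, then $\delta^2V^+\le a^{j+}$ for all $j$, so $W^+\le\Vmin$. Suppose now that $V^+>\Vmin$. Every amplitude satisfies $a^{j+}\ge e^{-\lambda H}a^j$. By \eqref{eq:V}, the ratio $W^+/W$ is at most $e^{-\lambda H}$ in a clean frame, and at most $e^{(1+m\gamma)DT-\lambda H}\le e^{2DT-\lambda H}$ in any frame. A rejection doubles an amplitude, which contributes the further factor $2^{-\gamma}=e^{-6DT}$. This proves \eqref{eq:W}.

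We condition on the history up to the beginning of the frame. Fact (d), applied to the first masked slot, gives
\[
\Prob(\mathcal A)\le\tfrac12\,\Prob(\text{some slot is masked})\le\Prob(\mathcal B).
\]
By convexity, $e^{t}+e^{-2t}\le2$ for $0\le t\le0.4$. Therefore
\[
\E\,\Xi^2=1+\Prob(\mathcal A)(e^{4DT}-1)-\Prob(\mathcal B)(1-e^{-8DT})\le1 .
\]
Since $W\ge\Vmin$, we have $\Xi^2e^{-2\lambda H}W^2\ge(1-8DT-2\lambda H)\Vmin^2$. Hence \eqref{eq:W} implies, conditionally on the same history,
\begin{equation}\label{eq:super}
\E\,(W^+)^2\le e^{-2\lambda H}W^2+(8DT+2\lambda H)\Vmin^2 .
\end{equation}

Let $V_k$ and $W_k$ denote the values at time $kH$. Since $\hat\theta=0$ initially and $\theta(x^*)=0$, there is $c_1$, independent of $T$, such that
\begin{equation}\label{eq:W0}
W_0\le c_1(R+a_0)(1+R/a_0)^{m\gamma}.
\end{equation}
By \eqref{eq:motion}, during frame $k$ we have $\|w(t)-w^*\|=O(W_k)$ and $\|u(t)-u^*\|=O(W_k/T)$.

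\emph{Part (i)} follows by iterating \eqref{eq:super}, because $(8DT+2\lambda H)/(1-e^{-2\lambda H})$ is bounded uniformly in $T$.

\emph{Part (ii).} For $\amin=0$, the sequence $e^{2\lambda kH}W_k^2$ is a nonnegative supermartingale by \eqref{eq:super}. It is therefore bounded almost surely.

\emph{Part (iii).} Let $R\le a_0/(cT^2)$ with $c\ge1$. For small $T$ we have $(1+T^{-2})^{m\gamma}\le2$. If $c$ is large and $T$ is small, \eqref{eq:W0} then gives
\[
W_0\le2c_1(R+a_0)\le\frac{\delta a_0}{4c_0T^2}.
\]
Suppose that no slot before frame $k$ is masked. Then $\Xi\le1$ in all those frames, so $V_k\le W_k\le e^{-\lambda kH}W_0$. All amplitudes in frame $k$ are at least $e^{-\lambda kH}a_0\ge4c_0T^2V_k/\delta$. By \eqref{eq:masked}, no slot of frame $k$ is masked. By induction, $W_k\le2c_1(R+a_0)e^{-\lambda kH}$ for all $k$, whatever the signs are. \qed

\begin{remark}
Strong monotonicity is not used in this proof. The condition $F(z^*)=0$ is used only to obtain $\theta(x^*)=0$ and \eqref{eq:pulse}. For the agents $f_i(x_i)=-x_i$ of \citep{kg19}, with arbitrary $B_i$, the response to the pulse is exactly $sa\,b^j(1-e^{-T})/T$. Then $\theta(x^*)=0$ alone implies \eqref{eq:pulse}. So Theorem~\ref{th:main} also holds for the steady-state equilibria considered there, provided that the full cost gradients are Lipschitz.
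\end{remark}

\section{Proof of Theorem~\ref{th:lin}}\label{ap:lin}
We make each agent coincide, at the sampling times, with an auxiliary agent of relative degree one and with fast zero dynamics. We omit the agent index where possible, and we set $\lambda_0=2\lambda$.

The subspace $\mathcal R=\operatorname{im}A$ is $A$-invariant, and the restriction of $(C,A)$ to it is observable. Every linear map into $\mathcal R$ has the form $AG$. Hence there is $G$ such that all eigenvalues of $A_0=(A-AGC)|_{\mathcal R}$ have real part less than $-\lambda_0$.

Let $v$ be an auxiliary input that is constant on each sampling interval, and define
\[
\dot\zeta=(I-CG)v,\quad\zeta(0)=0,\qquad\qquad\dot\xi=A\xi+Gv,\quad\xi(0)=x(0).
\]
The agent computes $\zeta$, while $\xi$ serves only for the analysis. Let $\check x=\xi+\Pi\zeta$, $p=A\xi$ and $S=G+\Pi(I-CG)$. Then $CS=I$ and
\begin{equation}\label{eq:check}
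\dot{\check x}=p+Sv=A\check x+B\Gamma\zeta+Sv .
\end{equation}

By controllability, there is a continuous matrix function $\mathcal H$ on $[0,T]$ such that
\[
\int_0^Te^{A(T-t)}\big(B\mathcal H(t)-S\big)\,dt=0 .
\]
On $[kT,(k+1)T)$, the agent applies
\[
u(t)=\Gamma\zeta(t)+\mathcal H(t-kT)\,v(kT).
\]
The difference $x-\check x$ has derivative $A(x-\check x)+(B\mathcal H-S)v$, and it is zero initially. Hence $x(kT)=\check x(kT)$ for all $k$. Between samples, $\|x-\check x\|$ is bounded by a constant, depending on $T$, times $\|v(kT)\|$.

The cost samples are thus those of the auxiliary agents with state $(\check z,p)$, where $p\in\mathcal R$, action $\check z=C\check x$, and dynamics
\[
\dot{\check z}=Cp+v,\qquad\dot p=Ap+AGv .
\]
These agents satisfy Standing Assumption 1 with a larger constant. The product of their output and input matrices is the identity, so $\theta_i=\nabla_{z_i}h_i(\check z)$.

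Consider the full-information law $v_i=-k_{\rm p}\theta_i$. In the collective coordinates $\tilde z=\check z-z^*$ and $\eta=p-AG\tilde z$, the closed loop is
\[
\dot{\tilde z}=C(\eta+AG\tilde z)-k_{\rm p}F(\check z),\qquad\dot\eta=A_0\eta+A_0AG\tilde z .
\]
By Lemma~\ref{le:hg}, Assumption~\ref{as:ges} holds at $(\check z,p)=(z^*,0)$ for large $k_{\rm p}$, uniformly over the admissible costs.

We generate $v$ with the controller of Section~\ref{se:rand} for this law. Its output is constant on each sampling interval, as required. By Theorem~\ref{th:main}(ii), the signals $\check z-z^*$, $p$ and $v$ are $O(e^{-\lambda t})$ almost surely. The same then holds for $\dot\zeta$, for $\dot{\check x}$ and for $x-\check x$. Consequently, $x$ and $u$ converge at rate $\lambda$ to limits $x_\infty$ and $u_\infty=\Gamma\zeta_\infty$. These satisfy $Cx_\infty=z^*$ and, by \eqref{eq:check}, $Ax_\infty+Bu_\infty=0$. \qed

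\section{Proof of Proposition~\ref{pr:one}}\label{ap:one}
We use the notation of Appendix~\ref{ap:main}, and we allow the constants in $O(\cdot)$ to depend on $\mu$. Let $Y=\max\{|\tilde y_1-\tilde y_0|,|\tilde y_2-\tilde y_1|\}$.

There is only one agent, so $h'(x^*)=0$ and $Y=O(TV^2)$. A rejection by the new test implies $a=O(\sqrt T\,V)$. Hence fact (c) remains true for small $T$. Facts (a) and (b) are unchanged, so \eqref{eq:W} still holds. It suffices to show that every masked slot ends in a rejection. Then $\Xi\le1$ in every frame, and the claim follows from \eqref{eq:W0}.

If $v_0=0$, then $\nu=0$ by \eqref{eq:sigma} and \eqref{eq:pred}, and the slot is not masked. Otherwise, $\bar x$ is monotone, and each of its first two steps has length at least $T|v_0|/2$, because $LT\le1/3$. Let $\Sigma$ be the larger of the magnitudes of the secant slopes of $h$ over these steps. By strong convexity, the two slopes differ by at least $\mu T|v_0|/2$. Thus
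\[
T|v_0|=O(\Sigma),\qquad|h'(x_0)|\le\Sigma+O(T|v_0|)=O(\Sigma),\qquad Y\ge\Sigma\,T|v_0|/2 .
\]
By \eqref{eq:sigma} and \eqref{eq:pred}, we get $|\nu|=O(\Sigma\,T|v_0|)=O(Y)$. In a masked slot, \eqref{eq:masked} gives
\[
|\nu|>\frac{\delta aV}{4}>\frac{\delta^2a^2}{16c_0T^2}.
\]
For small $T$, this forces $Y>a^2$, and the probe is rejected. \qed

\begin{thebibliography}{99}

\bibitem[Abdelgalil and Poveda(2024)]{abdelgalil}
Abdelgalil, M. and Poveda, J.I. (2024).
Initialization-free Lie-bracket extremum seeking.
\emph{Systems \& Control Letters}, 191.

\bibitem[Brockett and Liberzon(2000)]{brockett}
Brockett, R.W. and Liberzon, D. (2000).
Quantized feedback stabilization of linear systems.
\emph{IEEE Transactions on Automatic Control}, 45(7), 1279--1289.

\bibitem[Frihauf et~al.(2012)]{frihauf}
Frihauf, P., Krsti\'c, M., and Ba\c{s}ar, T. (2012).
Nash equilibrium seeking in noncooperative games.
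\emph{IEEE Transactions on Automatic Control}, 57(5), 1192--1207.

\bibitem[Granichin(2004)]{granichin}
Granichin, O. (2004).
Linear regression and filtering under nonstandard assumptions (arbitrary noise).
\emph{IEEE Transactions on Automatic Control}, 49(10).

\bibitem[Guay and Dochain(2017)]{guay17}
Guay, M. and Dochain, D. (2017).
A proportional-integral extremum-seeking controller design technique.
\emph{Automatica}, 77, 61--67.

\bibitem[Guay et~al.(2018)]{guay18}
Guay, M., Vandermeulen, I., Dougherty, S., and McLellan, P.J. (2018).
Distributed extremum-seeking control over networks of dynamically coupled unstable dynamic agents.
\emph{Automatica}, 93, 498--509.

\bibitem[Harchaoui et~al.(2015)]{harchaoui}
Harchaoui, Z., Juditsky, A., Nemirovski, A., and Ostrovsky, D. (2015).
Adaptive recovery of signals by convex optimization.
In \emph{Proceedings of the 28th Conference on Learning Theory}.

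\bibitem[Hart and Mas-Colell(2003)]{hart03}
Hart, S. and Mas-Colell, A. (2003).
Uncoupled dynamics do not lead to Nash equilibrium.
\emph{American Economic Review}, 93(5), 1830--1836.

\bibitem[Hart and Mas-Colell(2006)]{hart06}
Hart, S. and Mas-Colell, A. (2006).
Stochastic uncoupled dynamics and Nash equilibrium.
\emph{Games and Economic Behavior}, 57(2), 286--303.

\bibitem[Kabamba(1987)]{kabamba}
Kabamba, P.T. (1987).
Control of linear systems using generalized sampled-data hold functions.
\emph{IEEE Transactions on Automatic Control}, 32(9), 772--783.

\bibitem[Krila\v{s}evi\'c and Grammatico(2019)]{kg19}
Krila\v{s}evi\'c, S. and Grammatico, S. (2019).
An integral Nash equilibrium control scheme for a class of multi-agent linear systems.
arXiv:1911.09409.

\bibitem[Krila\v{s}evi\'c and Grammatico(2021)]{kg21}
Krila\v{s}evi\'c, S. and Grammatico, S. (2021).
Learning generalized Nash equilibria in multi-agent dynamical systems via extremum seeking control.
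\emph{Automatica}, 133. arXiv:2007.11437.

\bibitem[Krsti\'c and Wang(2000)]{krstic}
Krsti\'c, M. and Wang, H.H. (2000).
Stability of extremum seeking feedback for general nonlinear dynamic systems.
\emph{Automatica}, 36(4), 595--601.

\bibitem[Liu and Krsti\'c(2011)]{liu}
Liu, S.J. and Krsti\'c, M. (2011).
Stochastic Nash equilibrium seeking for games with general nonlinear payoffs.
\emph{SIAM Journal on Control and Optimization}, 49(4), 1659--1679.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski}
Nemirovski, A.S. and Yudin, D.B. (1983).
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley.

\bibitem[Oliveira(2026)]{oliveira}
Oliveira, T.R. (2026).
Extremum seeking control: Three revolutions and the road ahead.
arXiv:2609.00484.

\bibitem[Poveda and Teel(2017)]{poveda}
Poveda, J.I. and Teel, A.R. (2017).
A framework for a class of hybrid extremum seeking controllers with dynamic inclusions.
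\emph{Automatica}, 76, 113--126.

\bibitem[Romano and Pavel(2019)]{romano}
Romano, A.R. and Pavel, L. (2019).
Dynamic NE seeking for multi-integrator networked agents with disturbance rejection.
arXiv:1903.02587.

\bibitem[Scheinker and Krsti\'c(2013)]{scheinker}
Scheinker, A. and Krsti\'c, M. (2013).
Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions.
\emph{IEEE Transactions on Automatic Control}, 58(5), 1107--1122.

\bibitem[Yilmaz et~al.(2024)]{yilmaz}
Yilmaz, C.T., Diagne, M., and Krsti\'c, M. (2024).
Exponential and prescribed-time extremum seeking with unbiased convergence.
arXiv:2401.00300.

\end{thebibliography}

\end{document}
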